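\documentclass[10pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jxi}{\langle\xi\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}

\title[Approximation by Simplicial Mixture Models]{Simplicial Mixture Models Approximate Smooth Densities at a Dimension-Free Rate in the Number of Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

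\begin{document}

\begin{abstract}
Griffin proved that simplicial mixture models approximate every boundedly supported distribution on $\R^n$ in the weak topology. We find the exact order of the error, jointly in the number $m$ of vertices and the dimension $k$ of the simplices. For densities on a polyhedron that are bounded below and have Sobolev smoothness $s>n/2$, the order in $L^2$ and in total variation is
\[
\Bigl(m\sqrt{k\min\{k,\log(mk)\}}\Bigr)^{-s}
\]
whenever $k\geq s+(n-1)/2$. Thus the exponent of $m$ is $s$ in every dimension, where a regular mesh gives $s/n$. We also find the exact $L^2$ order for smaller $k$: for sufficiently smooth densities, mixtures of uniform distributions on ordinary $n$-simplices have error of order $m^{-(n+1)/2}$. For arbitrary distributions on a cube, the exact order in Wasserstein distance is $m^{-1/n}(k+1)^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}
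When the components of a mixture share their vertices, a small number of vertices can support a very large number of components. The simplicial mixture models of Griffin~\cite{griffin} are of this kind. One chooses $m$ points of $\R^n$ and gives a weight to every $k$-simplex on those points, with repeated vertices allowed. The main theorem of~\cite{griffin} says that every distribution of bounded support is a weak limit of such models with $m=n+1$ and $k\to\infty$. It gives no rate and, as Griffin points out, it draws no benefit from the placement of the vertices.

Our problem is to determine how accurate a model with given $m$ and $k$ can be, and where its vertices should go.

For fixed vertices the problem is close to approximation by polynomials with non-negative Bernstein coefficients. For positive functions of smoothness $s$, Lorentz~\cite{lorentz} obtained the rate $k^{-s/2}$ on an interval, and Wang and Guan~\cite{wangguan} extended it to cubes. The obvious use for extra vertices is to build a regular mesh. Its cells have diameter about $m^{-1/n}$, which leads to the rate $m^{-s/n}$. We know of no earlier work on the optimal dependence on $m$.

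We show that for $n\geq2$ a regular mesh is far from optimal. Put
\begin{equation}\label{eq_Lambda}
\Lambda(m,k)=m\sqrt{k\min\{k,\log(mk)\}},\qquad \gamma=\frac{n-1}2 .
\end{equation}
For densities on a polyhedron that are bounded below and have smoothness $s>n/2$, and for every $k\geq n$, the worst-case $L^2$ error has exact order
\[
\Lambda(m,k)^{-\min\{s,\,k-\gamma\}} .
\]
Once $k\geq s+\gamma$ this is the same order as on a line. The construction uses one set of $m$ vertices to carry about $m^{n-1}$ different dissections of the polyhedron, each into simplices that are thin in one direction. Each frequency of the density is approximated on the dissection that suits it. Some assumption on the target is needed for this gain: for arbitrary distributions we show that a regular mesh has the optimal order.

Section~\ref{section_smm} defines the models and the class of targets, and Section~\ref{section_examples} gives examples. The two approximation theorems are in Section~\ref{section_theorem}. We compare them with earlier work in Section~\ref{section_discussion} and list their limitations in Section~\ref{section_final}.

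Appendix~\ref{section_slabs} proves the analytic estimate used in the construction. Appendix~\ref{section_lower} proves the lower bounds for smooth densities.

\section{Simplicial Mixture Models}
\label{section_smm}
Let $v_0,\dots,v_k$ be points of $\R^n$, not necessarily distinct, and let $(u_0,\dots,u_k)$ be uniform on the probability simplex $\Delta^k$. We call the law of $\sum_j u_jv_j$ a \emph{$k$-simplex distribution} with vertices $v_j$.

\begin{definition}
For a finite set $V\subset\R^n$, let $\cC_k(V)$ be the cone of non-negative combinations of $k$-simplex distributions with vertices in $V$. Let $\cM(m,k)$ be the set of probability measures that lie in $\cC_k(V)$ for some $V$ with at most $m$ points.
\end{definition}

These are the laws of the models of~\cite{griffin}. We identify a measure with its density when it has one. An affine map, of any rank, sends $\cC_k(V)$ into the corresponding cone for the image of $V$.

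Let $\Delta\subset\R^n$ be a non-degenerate $n$-simplex with barycentric coordinates $\lambda_0,\dots,\lambda_n$. Suppose that $l=k-n\geq0$. A polynomial $p$ of degree at most $l$ has a unique expansion
\[
p=\sum_{|\alpha|=l}p_\alpha\binom l\alpha\lambda^\alpha ,
\]
and the $p_\alpha$ are its \emph{Bernstein coefficients} on $\Delta$. Repeating the $i$th vertex $\alpha_i+1$ times gives a $k$-simplex distribution. It is a Dirichlet distribution, with density proportional to $\lambda^\alpha1_\Delta$.

\begin{remark}\label{rem_positive}
Suppose that the vertices of $\Delta$ lie in $V$. If every $p_\alpha\geq0$ then $p1_\Delta\in\cC_k(V)$. The constant $1$ has all coefficients equal to $1$. So if $p$ is complex and every $|p_\alpha|\leq W$, then $(\re p+W)1_\Delta\in\cC_k(V)$.
\end{remark}

We normalise Fourier transforms by $F(x)=\int\widehat F(\xi)e^{\ii\xi\cdot x}d\xi$. We write $\jxi=(1+|\xi|^2)^{1/2}$ and $\|F\|_{H^s}=\|\jxi^s\widehat F\|_2$.

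By a \emph{polyhedron} $P\subset\R^n$ we mean a finite union of non-degenerate $n$-simplices with disjoint interiors. It need not be convex or connected. Let $m_P$ be the number of distinct vertices of these simplices, and let $f_0=1_P/|P|$. By Remark~\ref{rem_positive}, $f_0\in\cM(m_P,k)$ for all $k\geq n$.

\begin{definition}\label{def_class}
Fix $s>n/2$ and $0<b<1/|P|$. Fix $B$ strictly larger than the $H^s$ norm of some real function that equals $1/|P|$ on $P$. The class $\cF$ consists of the probability densities $f=F1_P$ with $F$ real, $\|F\|_{H^s}\leq B$, and $F\geq b$ on $P$.
\end{definition}

The restrictions on $b$ and $B$ make the class non-trivial. They ensure that $f_0+\psi\in\cF$ whenever $\psi$ is real, is supported in $P$, has integral zero and has small enough $H^s$ norm.

The positive constants $c$ and $C$ may change from line to line. They may depend on $n,P,s,b,B$, but never on $m$, $k$ or the target. The notation $X\asymp Y$ means $cY\leq X\leq CY$. We write $\|f-\nu\|_1$ for the total variation norm, and set $\|f-\nu\|_2=\infty$ if $\nu$ has no square-integrable density.

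\section{Example applications}
\label{section_examples}
We first read off two cases of Theorem~\ref{thm_main}, then look at an example that motivates its proof.

\subsection{Ordinary simplices, and a single simplex}
For $k=n$ our construction mixes only uniform distributions on non-degenerate simplices. If $s\geq(n+1)/2$, the worst-case $L^2$ error has exact order $m^{-(n+1)/2}$, so the exponent improves as the dimension grows. The image model of~\cite{griffin} mixes tetrahedra in three-dimensional colour space. For that model the order is $m^{-2}$, while a histogram on a regular mesh with $m$ vertices has error of order $m^{-1/3}$.

At the other extreme, let $P$ be a simplex and $m=n+1$, which is the setting of Griffin's theorem. The exact order as $k\to\infty$ is then $(k\log k)^{-s/2}$, both in $L^2$ and in total variation.

\subsection{Many hyperplanes from few vertices}
Place $N$ equally spaced points on each of the $n$ vertical edges of a prism $\Delta^{n-1}\times[0,1]$. A choice of one point from each edge determines a hyperplane. So $nN$ vertices give $N^n$ hyperplanes, and the slab between two parallel ones can be triangulated without new vertices.

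This supplies only some directions. If we want all of them, a hyperplane may cross more than $n$ edges. For instance, a plane can cut a tetrahedron in a quadrilateral. Three corners then determine the fourth, which is usually not a grid point. Lemma~\ref{lem_hyperplanes} replaces the equally spaced grid by one that avoids this difficulty.

\section{The approximation theorem}
\label{section_theorem}
Our aim is Theorem~\ref{thm_main}, which identifies $\Lambda(m,k)^{-\min\{s,k-\gamma\}}$ as the exact order of approximation on $\cF$. We first choose the vertices and bound the Bernstein coefficients needed to approximate a plane wave. We then build an approximation on one simplex and assemble such pieces to prove the theorem. Arbitrary distributions are treated at the end of the section.

\begin{lemma}\label{lem_hyperplanes}
Let $\Delta$ be a non-degenerate $n$-simplex and $N\geq1$ an integer. There is a set $V\subset\Delta$ of at most $CN$ points, including the vertices of $\Delta$, with the following property. For every $a\in[-1,1]^{n+1}$ there is a vector $a'$ with $|a_i'-a_i|\leq3/N$ for all $i$, such that every zero of $\sum_ia_i'\lambda_i$ on an edge of $\Delta$ lies in $V$. Here $C$ depends only on $n$.
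\end{lemma}
\begin{proof}
Let $t\geq0$ be an integer with $2^{tn}\leq3N$. The residue of an integer modulo $2^{tn}$ has $n$ digits in base $2^t$. Number them $0,\dots,n-1$ from the least significant, and for $t=0$ regard them all as zero. Let $D_t$ be the set of integers $d$ with $|d|\leq(t+4)nN$ for which at least one of these digits is zero. The proportion of residues with a zero digit is at most $n2^{-t}$, so
\[
|D_t|\leq n2^{-t}\bigl(2(t+4)nN+1+3N\bigr).
\]
Hence $D=\bigcup_tD_t$ has at most $CN$ elements. Let $V$ consist of the vertices of $\Delta$ and, for every ordered pair $i\neq j$ and every $d\in D$, the point of the edge $ij$ at which $\lambda_j/\lambda_i=e^{d/N}$.

Given $a$, put $w_i=\lceil-N\log\max\{|a_i|,1/N\}\rceil\geq0$. Then $e^{-w_i/N}$ is within $2/N$ of $|a_i|$. Relabel so that $w_0\leq\dots\leq w_n$, and put $t_j=\lfloor w_j/(nN)\rfloor$. Then
\[
2^{t_jn}\leq e^{w_j/N}\leq3N .
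\]
For $j=0,\dots,n$ in turn, choose an integer $u_j\in[w_j,w_j+2^{t_jn})$ such that, for each $i<j$, digit $i$ of $u_j-u_i$ in base $2^{t_j}$ is zero. To see that this is possible, note that digit $i$ of $u_j-u_i$ depends only on digits $0,\dots,i$ of $u_j$, and takes every value as digit $i$ of $u_j$ varies. So the digits of $u_j$ can be fixed one after another, and the interval contains an integer with the resulting residue.

For $i<j$, both $u_i$ and $u_j$ lie between $0$ and $w_j+3N\leq(t_j+4)nN$. Therefore $u_j-u_i\in D_{t_j}$. Set $a_j'=\pm e^{-u_j/N}$, with the sign of $a_j$, or either sign if $a_j=0$. Since
\[
0\leq e^{-w_j/N}-e^{-u_j/N}\leq e^{-w_j/N}2^{t_jn}/N\leq1/N,
\]
we have $|a_j'-a_j|\leq3/N$. A zero on the edge $ij$, with $i<j$, satisfies $\lambda_j/\lambda_i=e^{(u_j-u_i)/N}$, so it lies in $V$.
\end{proof}

Write $L=l+1$ and $e_l(z)=\sum_{r\leq l}z^r/r!$. For $l\geq1$ and $|\alpha|=l$, let $x_\alpha$ be the point with barycentric coordinates $\alpha/l$.

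\begin{lemma}\label{lem_taylor}
Let $\phi$ be a real affine function with $|\phi|\leq A\leq L/8$ on a non-degenerate $n$-simplex, and let $p=e_l(\ii\phi)$.
\begin{enumerate}
\item The Bernstein coefficients satisfy $|p_\alpha|\leq2\exp(16A^2/L)$.
\item For fixed $A$ we have $p_\alpha-e^{\ii\phi(x_\alpha)}\to0$ as $l\to\infty$, uniformly in $\phi$ and $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $l=0$ is clear, so let $l\geq1$. Then $A\leq l/4$. Let $\phi_j$ be the values of $\phi$ at the vertices. The identities $e_l(z)=\frac1{l!}\int_0^\infty(t+z)^le^{-t}dt$ and $t+\ii\phi=\sum_j\lambda_j(t+\ii\phi_j)$ give
\[
p_\alpha=\frac1{l!}\int_0^\infty\prod_j(t+\ii\phi_j)^{\alpha_j}e^{-t}\,dt .
\]
The range $t\leq l/4$ contributes at most $(l/\sqrt8)^l/l!\leq(e/\sqrt8)^l$ in modulus. This is less than $1$ and tends to zero. The remaining range contributes
\[
\E\Bigl[1_{Y>l/4}\prod_j(1+\ii\phi_j/Y)^{\alpha_j}\Bigr],
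\]
where $Y$ has the gamma distribution with shape $l+1$. When $Y>l/4$ the product has modulus at most $(1+16A^2/l^2)^{l/2}\leq\exp(16A^2/L)$, which proves (1). For fixed $A$ and large $l$, the product equals $\exp(\ii\phi(x_\alpha)l/Y+O(A^2/l))$ on this event. As $Y/l\to1$ in probability, (2) follows.
\end{proof}

We now construct an approximation on the simplex
\[
\Delta=\Bigl\{x: x_i\geq0,\ \sum_ix_i\leq\tfrac12\Bigr\}\subset Q=(-1,1)^n .
\]
Fix a real $\chi\in C_c^\infty(Q)$ equal to $1$ on $\Delta$, and an integer $N\geq1$. No constant will depend on $N$.

A \emph{direction} is a vector $\theta\in(N^{-1}\Z\cap[-1,1])^n$ together with a marked coordinate at which $\theta$ equals $1$. Given a direction, we write $z$ for the marked coordinate of $x$ and $y\in\R^{n-1}$ for the others. Then $\theta\cdot x=z+\theta'\cdot y$.

Take $V$ from Lemma~\ref{lem_hyperplanes}, with $N$ replaced by a large multiple of $N$; the multiplier depends only on $n$. For each direction $\theta$ and integer $|j|\leq2N$, apply the lemma to the values of $(\theta\cdot x-j/N)/3$ at the vertices of $\Delta$. Divide the resulting affine function by its coefficient of $z$. This gives a hyperplane
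\[
N\theta\cdot x=j+\eps_{\theta,j}(y)
\]
that meets the edges of $\Delta$ only at points of $V$. Here $\eps_{\theta,j}$ is affine, and the absolute values of its coefficients, including the constant term, sum to at most $1/4$.

For $-2N\leq j<2N$ put $\tau=\tau_{\theta,j}=N\theta\cdot x-j$ and define the slab
\[
S_{\theta,j}=\{x\in Q:\ \eps_{\theta,j}(y)\leq\tau<1+\eps_{\theta,j+1}(y)\}.
\]
For each $\theta$ these slabs are disjoint and cover $\Delta$. The two hyperplanes bounding a slab do not meet in $Q$. Hence each vertex of the polytope they cut from $\Delta$ is either a vertex of $\Delta$ or a point where one of them crosses an edge. A convex polytope can be triangulated without new vertices. So, up to a null set, \emph{$S_{\theta,j}\cap\Delta$ is a disjoint union of $n$-simplices with vertices in $V$}.

Next we assign frequencies to directions. Given $\xi\neq0$, mark a coordinate of largest modulus, call its value $\zeta$, and round $\xi/\zeta$ to a direction $\theta$. Breaking ties by a fixed rule, we obtain a measurable partition of $\R^n\setminus\{0\}$ into sets $\Gamma_\theta$. On $\Gamma_\theta$,
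\[
\xi\cdot x=\zeta\,\theta\cdot x+\eta\cdot y,\qquad|\eta_i|\leq|\zeta|/N,
\]
and $d\xi=d\zeta\,d\eta$. For $\xi\in\Gamma_\theta$ and $x\in S_{\theta,j}$ it follows that
\begin{equation}\label{eq_phase}
\xi\cdot x=\frac{\zeta j}N+\phi,\qquad\phi=\frac\zeta N\tau+\eta\cdot y,\qquad|\phi|\leq\frac{(n+1)|\xi|}N .
\end{equation}

For a small constant $\kappa\in(0,1]$, we keep the frequencies up to
\begin{equation}\label{eq_R}
R=\kappa N\sqrt{LM},\qquad M=\min\{L,\log(eNL)\}.
\end{equation}
Note that $\kappa N\leq R\leq\kappa NL$. Put $\delta=\min\{1,(s-n/2)/2\}$. The reason for this choice of $R$ is the following estimate. If $D\geq1$ is a constant and $\kappa\leq\sqrt\delta/(8D)$, then $A=D|\xi|/N$ satisfies
\begin{equation}\label{eq_growth}
A\leq L/8\quad\text{and}\quad\exp(16A^2/L)\leq C\jxi^\delta\qquad\text{for }|\xi|\leq R .
\end{equation}
The first inequality is clear. For the second, put $t=|\xi|/R\leq1$ and $X=R/\kappa\geq\sqrt{NL}$. Then $M\leq1+2\log X$ and $t^2\log X\leq1+\log^+(tX)$. Hence
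\[
16A^2/L=16D^2\kappa^2Mt^2\leq\tfrac\delta4\bigl(3+2\log^+(|\xi|/\kappa)\bigr),
\]
which proves~\eqref{eq_growth}.

Let $\cB$ be the space of $u\in L^2(\R^n)$ with $\widehat u$ supported in $|\xi|\leq R$. Let $\Pi$ be the orthogonal projection onto $\cB$. For $u\in\cB$ define
\begin{align*}
Tu&=\sum_{\theta,j}1_{S_{\theta,j}}\int_{\Gamma_\theta}\widehat u(\xi)e^{\ii\zeta j/N}e_l(\ii\phi)\,d\xi,\\
Eu&=\chi\sum_{\theta,j}1_{S_{\theta,j}}\int_{\Gamma_\theta}\widehat u(\xi)e^{\ii\zeta j/N}\bigl(e^{\ii\phi}-e_l(\ii\phi)\bigr)\,d\xi .
\end{align*}
By~\eqref{eq_phase}, $u=Tu+Eu$ on $\Delta$. The errors from different directions may reinforce one another at low frequencies. We therefore measure them in a norm that discounts low frequencies, and afterwards remove those frequencies by iteration. Put
\[
\omega(\xi)=\min\{1,\jxi/N\}^\gamma,\qquad\|u\|_\omega=\|\omega\widehat u\|_2 .
\]

\begin{lemma}\label{lem_error}
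If $\kappa$ is small enough, depending only on $n$, then for all $N$, all $l$ and all $u\in\cB$,
\[
\|Eu\|_\omega\leq\frac12\Bigl\|\Bigl(\frac{|\xi|}{NL}\Bigr)^\gamma\Bigl(\frac{|\xi|}R\Bigr)^L\widehat u\Bigr\|_2 .
\]
\end{lemma}

The proof is in Appendix~\ref{section_slabs}. Fix $\kappa$ so that this lemma holds and so that~\eqref{eq_growth} holds with $D=n+1$.

\begin{lemma}\label{lem_local}
Suppose that $k\geq n$ and $k\geq s+\gamma$. For every real $F\in H^s$ there is a real function $g$ on $\Delta$ such that
\[
\|F-g\|_{L^2(\Delta)}\leq CR^{-s}\|F\|_{H^s},
\]
and $(g+t)1_\Delta\in\cC_k(V)$ for every $t\geq C_0\|F\|_{H^s}$. The constants $C$ and $C_0$ depend only on $n$ and $s$.
\end{lemma}
\begin{proof}
We may assume that $\|F\|_{H^s}=1$. For $|\xi|\leq R$, the multiplier of $\widehat u$ in Lemma~\ref{lem_error} is at most $\omega(\xi)$. It is also at most $(|\xi|/R)^s$, because $R\leq NL$ and $L+\gamma=k-\gamma\geq s$. Thus for $v\in\cB$,
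\[
\|Ev\|_\omega\leq\tfrac12\|v\|_\omega\qquad\text{and}\qquad\|Ev\|_\omega\leq\tfrac12R^{-s}\|v\|_{H^s}.
\]
By the first inequality, $\Pi E$ is a contraction of the complete space $(\cB,\|\cdot\|_\omega)$. So there is $u\in\cB$ with $u=\Pi F+\Pi Eu$. Applying $E$ gives $\|Eu\|_\omega\leq\frac12R^{-s}+\frac12\|Eu\|_\omega$, that is,
\begin{equation}\label{eq_Eu}
\|Eu\|_\omega\leq R^{-s}.
\end{equation}
Let $g=\re Tu$. On $\Delta$ we have
\[
F-Tu=F-u+Eu=(I-\Pi)F+(I-\Pi)Eu .
\]
Since $\omega\geq\kappa^\gamma$ for $|\xi|>R$, both terms have $L^2$ norm at most $CR^{-s}$.

It remains to prove positivity. We have
\[
\int_{|\xi|\leq R}\omega^{-2}\,d\xi\leq C(R^n+N^{n-1}R)\leq CR^n .
\]
Apply the Cauchy--Schwarz inequality to each term of $u=\Pi F+\Pi Eu$ and use~\eqref{eq_Eu}. As $\delta<s-n/2$ and $R\geq\kappa$, we get
\begin{equation}\label{eq_wiener}
\int\jxi^\delta|\widehat u|\,d\xi\leq C+CR^{\delta+n/2-s}\leq C .
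\end{equation}
Let $T_\theta u$ be the part of $Tu$ with direction $\theta$. On each simplex of the triangulation of $S_{\theta,j}\cap\Delta$ it is a polynomial of degree at most $l$. By~\eqref{eq_phase}, \eqref{eq_growth} and Lemma~\ref{lem_taylor}, its Bernstein coefficients there have modulus at most
\[
W_\theta=C\int_{\Gamma_\theta}\jxi^\delta|\widehat u|\,d\xi .
\]
For fixed $\theta$ these simplices dissect $\Delta$, so Remark~\ref{rem_positive} gives $(\re T_\theta u+W_\theta)1_\Delta\in\cC_k(V)$. Now sum over $\theta$. By~\eqref{eq_wiener} we have $\sum_\theta W_\theta\leq C_0$, and $1_\Delta$ itself belongs to the cone.
\end{proof}

\begin{theorem}\label{thm_main}
Let $\cF$ be as in Definition~\ref{def_class}, and let $\Lambda$ and $\gamma$ be as in~\eqref{eq_Lambda}. For all $m\geq m_P$ and $k\geq n$,
\[
\sup_{f\in\cF}\ \inf_{\nu\in\cM(m,k)}\|f-\nu\|_2\ \asymp\ \Lambda(m,k)^{-\min\{s,\,k-\gamma\}} .
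\]
If $k\geq s+\gamma$, the same holds with the $L^2$ distance replaced by the total variation distance, the Hellinger distance or $\KL(f\,\|\,\nu)^{1/2}$.

The upper bounds are attained by models supported on $P$ whose vertex set does not depend on $f$.
\end{theorem}
\begin{proof}
For the upper bound we may assume that $k\geq s+\gamma$. Indeed, for each of the finitely many smaller $k\geq n$ we can replace $s$ by $k-\gamma$, which exceeds $n/2$. Let $f=F1_P\in\cF$. We will find a set $V'\subset P$ of at most $m$ points, independent of $f$, and a function $g$ with
\begin{equation}\label{eq_goal}
g\in\cC_k(V'),\qquad g\geq b/2\ \text{a.e.\ on }P,\qquad\|f-g\|_2\leq C\Lambda^{-s}.
\end{equation}

\emph{Large $m$.} Use Freudenthal's subdivision~\cite{freudenthal} to cut each simplex of $P$ into $q^n$ simplices. Each piece is the image of $\Delta$ under a map $\psi(x)=x_0+Hx/q$. Here $x_0\in P$, and $H$ lies in a finite set of invertible matrices depending only on $P$. Put $F_\psi=\chi\cdot(F\circ\psi-F(x_0))$. We claim that
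\begin{equation}\label{eq_small}
\|F_\psi\|_{H^s}\leq Cq^{-\delta},
\end{equation}
with $C$ independent of $q$. Write $F=F_1+F_2$, where $F_1$ carries the frequencies $|\xi|\leq q$. The derivatives of $F_1\circ\psi$ of orders $1,\dots,\lceil s\rceil$ are bounded by
\[
C\int_{|\xi|\leq q}\frac{|\xi|}q|\widehat F|\,d\xi\leq Cq^{-\delta}\int|\xi|^\delta|\widehat F|\,d\xi\leq Cq^{-\delta}.
\]
It follows that $|F_1\circ\psi-F_1(x_0)|\leq Cq^{-\delta}$ on $Q$ as well. A change of variables and Cauchy--Schwarz give $\|F_2\circ\psi\|_{H^s}+|F_2(x_0)|\leq Cq^{n/2-s}$. This proves~\eqref{eq_small}.

Fix $q$ so large that~\eqref{eq_small} gives $C_0\|F_\psi\|_{H^s}\leq b/2$. Let $g_\psi$ be the function that Lemma~\ref{lem_local} provides for $F_\psi$. Since $F(x_0)\geq b$,
\[
(g_\psi+F(x_0)-b/2)1_\Delta\in\cC_k(V).
\]
Define $g=g_\psi\circ\psi^{-1}+F(x_0)$ on each piece $\psi(\Delta)$, and $g=0$ off $P$. Let $V'$ be the union of the sets $\psi(V)$. The first two conditions of~\eqref{eq_goal} hold, and $\|f-g\|_2\leq CR^{-s}$. Also $|V'|\leq C_1N$ for a constant $C_1$. If $m\geq C_1$, take $N=\lfloor m/C_1\rfloor$. Then $N\asymp m$ and $L\asymp k$, so $R\asymp\Lambda$ and~\eqref{eq_goal} follows.

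\emph{Bounded $m$.} If $m_P\leq m<C_1$, let $V'$ be the set of vertices of the simplices of $P$. Define $R$ by~\eqref{eq_R} with $N=1$. This time choose $\kappa$ so that~\eqref{eq_growth} holds with $D=1+\max_P|x|$. Again $R\asymp\Lambda$. Consider the polynomial
\[
p(x)=\re\int_{|\xi|\leq R}\widehat F(\xi)\,e_l(\ii\xi\cdot x)\,d\xi .
\]
For real $t$ with $|t|\leq L/8$ we have $|e^{\ii t}-e_l(\ii t)|\leq|t|^L/L!\leq2^{-L}$. Hence
\[
\|F-p\|_{L^2(P)}\leq CR^{-s}+C2^{-L}\leq CR^{-s}.
\]
Fix $R_0\geq1$. On each simplex of $P$, apply part (2) of Lemma~\ref{lem_taylor} for $|\xi|\leq R_0$, and part (1) with~\eqref{eq_growth} for $R_0<|\xi|\leq R$. As $l\to\infty$ this gives
\[
|p_\alpha-F(x_\alpha)|\leq o(1)+C\int_{|\xi|>R_0}\jxi^\delta|\widehat F|\,d\xi\leq o(1)+CR_0^{\delta+n/2-s},
\]
uniformly in $\alpha$ and $f$. Choosing $R_0$ large, we see that every $p_\alpha\geq b/2$ once $k$ exceeds a constant. Then $g=p1_P$ satisfies~\eqref{eq_goal}. For the finitely many remaining pairs $(m,k)$, take $g=f_0$.

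\emph{Normalisation.} By~\eqref{eq_goal}, we have $\int g=1+O(\Lambda^{-s})$ and $c\leq\int g\leq C$. So $\nu=g/\int g$ lies in $\cM(m,k)$, is at least $c$ on $P$, and satisfies $\|f-\nu\|_2\leq C\Lambda^{-s}$. The other upper bounds follow from the standard inequalities
\begin{equation}\label{eq_distances}
\tfrac14\|f-\nu\|_1^2\leq\|\sqrt f-\sqrt\nu\|_2^2\leq\KL(f\,\|\,\nu)\leq\int\frac{(f-\nu)^2}\nu .
\end{equation}

\emph{Lower bounds.} Lemma~\ref{lem_TV} gives the lower bound $c\Lambda^{-s}$ in total variation. The first two inequalities of~\eqref{eq_distances} hold for all probability measures, with densities taken against a common dominating measure. They transfer the bound to the Hellinger distance and to $\KL^{1/2}$. It transfers to $L^2$ because $\|f-\nu\|_1=2\int_P(f-\nu)_+\leq2|P|^{1/2}\|f-\nu\|_2$. For the finitely many $k<s+\gamma$ we have $\Lambda\asymp m$, and Lemma~\ref{lem_saturation} gives the required bound.
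\end{proof}

For arbitrary targets the exponent of $m$ does depend on the dimension. The next theorem is the sharp form of Griffin's theorem under its original hypothesis of bounded support. We write $W_p$ for the Wasserstein distance.

\begin{theorem}\label{thm_all}
Let $1\leq p<\infty$. For all $m\geq n+1$ and $k\geq0$,
\[
\sup_\mu\ \inf_{\nu\in\cM(m,k)}W_p(\mu,\nu)\ \asymp\ m^{-1/n}(k+1)^{-1/2},
\]
where $\mu$ ranges over the probability measures on $[0,1]^n$. The constants depend only on $n$ and $p$.
\end{theorem}
\begin{proof}
For the upper bound we may take $p\geq2$. Cover the cube by simplices of diameter at most $h=Cm^{-1/n}$ that have at most $m$ vertices in total. A triangulated grid does this if $m\geq2^n$, and one large simplex does it otherwise. Draw $x$ from $\mu$ and take the first of these simplices that contains it. Draw $v_0,\dots,v_k$ independently from its vertices, with the barycentric coordinates of $x$ as probabilities. For an independent uniform $u\in\Delta^k$, the law of $X=\sum u_jv_j$ is in $\cM(m,k)$.

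Given $x$ and $u$, the vectors $u_j(v_j-x)$ are independent and centred. The Marcinkiewicz--Zygmund inequality and convexity give
\[
\E|X-x|^p\leq Ch^p\,\E\Bigl(\sum_ju_j^2\Bigr)^{p/2}\leq Ch^p(k+1)^{p/2}\,\E u_0^p\leq Ch^p(k+1)^{-p/2},
\]
since $\E u_0^p=\Gamma(p+1)k!/\Gamma(k+1+p)$.

For the lower bound we may take $p=1$. Let $h=1/\lceil(2m)^{1/n}\rceil$, and let $\mu$ be uniform on $h\Z^n\cap[0,1)^n$. Given $\nu\in\cM(m,k)$, let $Z$ be the set of atoms of $\mu$ at distance at least $h/2$ from every vertex of $\nu$. Each vertex excludes at most one atom, so $\mu(Z)\geq1/2$. Put $r=\eps h/\sqrt{k+1}$, where $\eps\leq1/16$ is a small constant. We claim that each component $X=\sum u_jv_j$ of $\nu$ satisfies
\begin{equation}\label{eq_claim}
\Pr(\dist(X,Z)\leq r)\leq1/4 .
\end{equation}
Given this, the $1$-Lipschitz function $(r-\dist(\cdot,Z))_+$ shows that $W_1(\mu,\nu)\geq r/4$.

Let $\sigma$ be the largest standard deviation of a coordinate of $X$. Suppose first that $\sigma\geq32r$. That coordinate is a linear image of a uniform point in a convex set, so its density $\rho$ is log-concave. A log-concave density of variance $\sigma^2$ is at most $1/\sigma$~\cite[Lemma 5.5]{lovasz}. As $\rho$ is unimodal, $\sum_{j\in\Z}\rho(t+jh)\leq1/h+2/\sigma$ for every $t$. So this coordinate is within $r$ of $h\Z$ with probability at most $2r(1/h+2/\sigma)\leq1/4$.

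Suppose instead that $\sigma<32r$. The covariance formula for the Dirichlet distribution gives
\[
\frac1{(k+1)(k+2)}\sum_{j=0}^k|v_j-\E X|^2=\E|X-\E X|^2\leq n\sigma^2 .
\]
Hence some vertex $v_j$ has $\E|X-v_j|^2\leq n(k+3)\sigma^2\leq C\eps^2h^2$. The event in~\eqref{eq_claim} forces $|X-v_j|\geq h/4$. By Markov's inequality it has probability at most $C\eps^2$, which is at most $1/4$ for small $\eps$.
\end{proof}

\section{Discussion}
\label{section_discussion}
The densities of simplex distributions are the B-splines of Curry and Schoenberg~\cite{curry} and their multivariate versions, surveyed in~\cite{deboor}. For $m$ points in general position, the uniform measures on the $n$-simplices span a space of dimension $\binom{m-1}n$; see Gravin, Pasechnik, Shapiro and Shapiro~\cite{gravin}. This count leaves room for a resolution of $1/m$ in every coordinate. Theorem~\ref{thm_main} shows that suitable vertices attain that resolution with non-negative weights.

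The closest analytic results concern ridge functions. Petrushev~\cite{petrushev} combined univariate approximations in many directions to obtain optimal $L^2$ rates. Liu, Mao and Xu~\cite[Theorem 2.2]{liu} showed that truncated powers of degree $l$ on any $h$-dense family of hyperplanes approximate $H^s$ with error $O(h^s)$, for $s\leq l+(n+1)/2$. The decomposition by direction, and the gain of $\gamma$ orders that comes with it, belong to this line of work. So does the use of the Radon transform; see Mao, Siegel and Xu~\cite{msx}. Their range of $s$ is exactly our condition $k\geq s+\gamma$.

Those results use signed coefficients and a fixed degree, and they count hyperplanes. A generic $h$-dense family creates at least $ch^{-n}$ vertices on the edges of a simplex, which leads back to $m^{-s/n}$. Lemma~\ref{lem_hyperplanes} brings this number down to $O(1/h)$. Lemma~\ref{lem_local} supplies non-negative weights, with constants that are uniform in the degree.

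Mao and Xu~\cite{maoxu} proved that the order $l+(n+1)/2$ cannot be exceeded by truncated powers on the sphere whose parameters are antipodally quasi-uniform. Lemma~\ref{lem_saturation} is an analogue for simplicial mixtures, and it needs no separation of the vertices.

The rate $k^{-s/2}$ in~\cite{lorentz,wangguan} is for H\"older functions in the uniform norm; see also Holtz, Nazarov and Peres~\cite{holtz}. The fixed-$m$ case of our theorem gains a logarithmic factor, but in a weaker norm, so it does not contain those results. The kernel in Griffin's proof is the Bernstein--Durrmeyer kernel. Its spectrum, computed by Derriennic~\cite{derriennic}, is the source of the logarithm in our lower bound.

The upper bound in Theorem~\ref{thm_all} is a quantitative variant of the sampling argument in~\cite{griffin}, applied on a mesh. The case $k=0$ of that theorem is the classical rate of vector quantisation~\cite{graf}.

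\section{Conclusions}
\label{section_final}
We have determined the order of approximation by simplicial mixture models, uniformly in $m$ and $k$, for arbitrary distributions on a cube and for smooth positive densities on a polyhedron. In the second case, overlapping simplices remove the ambient dimension from the exponent of $m$ once $k\geq s+\gamma$.

The saving concerns vertices only. Our construction may use of the order of $(mk)^n$ non-zero weights, and its constants depend on $n$. We make no claim about the number of samples or the computation needed to fit such a model.

Theorem~\ref{thm_main} does not cover $s\leq n/2$, densities that vanish, or supports with curved boundary. For $k<s+\gamma$ it gives the exact order in $L^2$ only. In total variation it then leaves a gap between $m^{-s}$ and $m^{-(k-\gamma)}$.

\appendix

\section{Sums of Functions on Slabs}
\label{section_slabs}
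This appendix proves Lemma~\ref{lem_error}. All constants here depend only on $n$. The dual norm of $\|\cdot\|_\omega$ is equivalent, uniformly in $N$, to the norm given by
\[
\|g\|_*^2=\|g\|_{H^0}^2+N^{2\gamma}\|g\|_{H^{-\gamma}}^2 .
\]

\subsection{Integrals over half-spaces}
Write $x=(y,z)$ and $w=(w',w_n)$, with $y,w'\in\R^{n-1}$. For $g\in C_c^\infty(Q)$ put
\[
G(w)=\int_{z+w'\cdot y<w_n}g(x)\,dx .
\]
Let $\osc_pG$ be the diameter of the image under $G$ of the cube $p+[-2/N,2/N]^n$.

\begin{lemma}\label{lem_osc}
We have $N\sum_p(\osc_pG)^2\leq C\|g\|_*^2$, where $p$ ranges over $N^{-1}\Z^n\cap[-2,2]^n$.
\end{lemma}
\begin{proof}
Fix $\rho\in C_c^\infty(\R^n)$ equal to $1$ on $[-4,4]^n$. We first show that
\begin{equation}\label{eq_radon}
\|\rho G\|_{H^r}\leq C\|g\|_{H^{r-1-\gamma}}\qquad(1\leq r\leq n).
\end{equation}
This is the classical smoothing property of the Radon transform~\cite{natterer}, and we include the short proof.

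Let $\cR g(w)=\int g(y,w_n-w'\cdot y)\,dy$. Its Fourier transform in $w_n$ is a constant times $\widehat g(\zeta w',\zeta)$. Let $w'$ range over a fixed bounded set. For $|\zeta|\geq1$, the substitution $\xi=(\zeta w',\zeta)$ gives $dw'\,d\zeta=|\zeta|^{-2\gamma}d\xi$, and $|\zeta|\asymp\jxi$. For $|\zeta|<1$ we have $|\widehat g(\zeta w',\zeta)|\leq C\|g\|_{H^{-\gamma}}$, because $g$ is supported in $Q$. Therefore
\[
\iint|\cR g|^2\,dw_n\,dw'\leq C\|g\|_{H^{-\gamma}}^2 .
\]
Each partial derivative of $G$ of order $t\geq1$ has the form $\pm\cR(y^\beta\partial_z^{t-1}g)$ with $|\beta|\leq t$. On the support of $\rho$, the function $G$ itself is an integral of $\cR g$ over a bounded range of $w_n$. This proves~\eqref{eq_radon} for integer $r$. The same argument applies to functions supported in $2Q$. So, after inserting a cutoff that equals $1$ on $Q$, the map $g\mapsto\rho G$ is bounded between the Sobolev spaces on $\R^n$. Interpolation gives~\eqref{eq_radon} for the other $r$.

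Next let $r=(n+1)/2=1+\gamma$. Every $\Psi\in H^r$ satisfies
\begin{equation}\label{eq_sampling}
\sum_{p\in\Z^n}\ \sup_{p+[-2,2]^n}|\Psi|^2\leq C\|\Psi\|_{H^r}^2 .
\end{equation}
To see this, write $\Psi=K*v$ with $\widehat K=\jxi^{-r}$ and $\|v\|_2\leq C\|\Psi\|_{H^r}$. The function $\widehat K$ and all its derivatives are in $L^2$, so $\int|K(x)|^2\langle x\rangle^{n+1}dx<\infty$. By Cauchy--Schwarz,
\[
|\Psi(x)|^2\leq C\int|v(x')|^2\langle x-x'\rangle^{-n-1}dx' ,
\]
and summing over the cubes gives~\eqref{eq_sampling}.

Put $\Phi(w)=(\rho G)(w/N)$. Split it as $\Phi_0+\Phi_1$, where $\Phi_0$ carries the frequencies $|\xi|\leq1$. The oscillation of $\Phi$ on a cube of side $4$ is at most $C\sup|\nabla\Phi_0|+2\sup|\Phi_1|$, with suprema over that cube. Apply~\eqref{eq_sampling} to $\nabla\Phi_0$ and to $\Phi_1$, then rescale:
\begin{align*}
\sum_p(\osc_pG)^2&\leq C\int\bigl(|\xi|^2+|\xi|^{n+1}\bigr)|\widehat\Phi|^2\,d\xi\\
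&\leq CN^{n-2}\|\rho G\|_{H^1}^2+CN^{-1}\|\rho G\|_{H^{1+\gamma}}^2 .
\end{align*}
Multiply by $N$ and use~\eqref{eq_radon}.
\end{proof}

\subsection{Polynomials on slabs}
Recall that $\tau$ depends on $(\theta,j)$, and that $y$ depends on the marked coordinate of $\theta$.

\begin{lemma}\label{lem_slabs}
For all complex numbers $d_{\theta,j}$, integers $a\geq0$ and multi-indices $\beta$,
\[
\Bigl\|\chi\sum_{\theta,j}d_{\theta,j}\,\tau^ay^\beta1_{S_{\theta,j}}\Bigr\|_\omega\leq C^{1+a+|\beta|}\Bigl(\frac1N\sum_{\theta,j}|d_{\theta,j}|^2\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
By the triangle inequality we may assume that all the directions have the same marked coordinate. On $S_{\theta,j}$ define $t=t(x)\in[0,1)$ by
\[
\tau=\eps_{\theta,j}(y)+t\bigl(1+\eps_{\theta,j+1}(y)-\eps_{\theta,j}(y)\bigr).
\]
The right side is a polynomial in $(t,y)$, and the absolute values of its coefficients sum to at most $2$. So $\tau^a$ is a combination of the monomials $t^{a'}y^{\beta'}$ with $a'\leq a$ and $|\beta'|\leq a$. There are at most $(a+1)^n$ of these. Their coefficients depend on $(\theta,j)$ but have modulus at most $2^a$, and can be absorbed into $d_{\theta,j}$. It is therefore enough to prove the lemma with $t^a$ in place of $\tau^a$.

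On $[0,1)$, the function $t^a$ is an average of the indicators $1_{t\geq t_0}$ with respect to a probability measure in $t_0\in[0,1)$. By Minkowski's inequality we may fix $t_0$ and replace $t^a1_{S_{\theta,j}}$ by the indicator of $S'_{\theta,j}=\{x\in S_{\theta,j}:t\geq t_0\}$.

This set is the part of $Q$ between two hyperplanes $z+w'\cdot y=w_n$. Both parameters $w$ lie in $p+[-2/N,2/N]^n$, where $p=(\theta',j/N)$. Distinct pairs $(\theta,j)$ give distinct points $p$. For a Schwartz function $v$, put $g=\chi y^\beta v$. Then $|\int_{S'_{\theta,j}}g|\leq\osc_pG$, so Cauchy--Schwarz and Lemma~\ref{lem_osc} give
\[
\Bigl|\int v\,\chi\sum_{\theta,j}d_{\theta,j}\,y^\beta1_{S'_{\theta,j}}\,dx\Bigr|\leq C\Bigl(\frac1N\sum_{\theta,j}|d_{\theta,j}|^2\Bigr)^{1/2}\|g\|_* .
\]
The derivatives of $\chi y^\beta$ of order at most $n$ are bounded by $C(1+|\beta|)^n$. By interpolation and duality, multiplication by $\chi y^\beta$ has norm at most $C(1+|\beta|)^n$ on both $H^0$ and $H^{-\gamma}$. Thus $\|g\|_*\leq C^{1+|\beta|}\|v\|_*$, and the lemma follows by duality.
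\end{proof}

\subsection{Proof of Lemma~\ref{lem_error}}
Expanding the exponential gives the uniformly convergent series
\[
Eu=\sum_{a+|\beta|\geq L}\frac1{a!\,\beta!}\,\chi\sum_{\theta,j}d^{a,\beta}_{\theta,j}\,\tau^ay^\beta1_{S_{\theta,j}},
\]
where
\[
d^{a,\beta}_{\theta,j}=\int_{\Gamma_\theta}\widehat u(\xi)\,(\ii\zeta/N)^a(\ii\eta)^\beta e^{\ii\zeta j/N}\,d\xi .
\]
Fix $a$ and $\beta$, and let $r=a+|\beta|\geq L$. Integrating first in $\eta$, write $d^{a,\beta}_{\theta,j}=\int h_\theta(\zeta)e^{\ii\zeta j/N}d\zeta$. The section of $\Gamma_\theta$ at a given $\zeta$ has measure at most $(2|\zeta|/N)^{2\gamma}$. Hence
\[
|h_\theta(\zeta)|^2\leq C\Bigl(\frac{|\zeta|}N\Bigr)^{2r+2\gamma}\int1_{\Gamma_\theta}|\widehat u|^2\,d\eta .
\]
The function $h_\theta$ is supported in $[-R,R]$, which is covered by at most $CL$ intervals of length $2\pi N$. Parseval's identity for its $2\pi N$-periodisation, followed by Cauchy--Schwarz, gives
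\[
\frac1N\sum_j|d^{a,\beta}_{\theta,j}|^2\leq CL\int|h_\theta|^2\,d\zeta .
\]
Let $Y=\|(|\xi|/(NL))^\gamma(|\xi|/R)^L\widehat u\|_2$. Sum over $\theta$, and use $|\zeta|\leq|\xi|\leq R\leq\kappa NL$ and $r\geq L$:
\[
\Bigl(\frac1N\sum_{\theta,j}|d^{a,\beta}_{\theta,j}|^2\Bigr)^{1/2}\leq C\sqrt L\,\bigl\|(|\xi|/N)^{r+\gamma}\widehat u\bigr\|_2\leq CL^{n/2}(\kappa L)^rY .
\]
Now apply Lemma~\ref{lem_slabs}. We have $\sum_{a+|\beta|=r}1/(a!\beta!)=n^r/r!$ and $r!\geq(L/e)^r$, so
\[
\|Eu\|_\omega\leq CL^{n/2}Y\sum_{r\geq L}\frac{(C\kappa L)^r}{r!}\leq CL^{n/2}Y\sum_{r\geq L}(Ce\kappa)^r .
\]
The constants do not depend on $\kappa$. If $\kappa$ is small enough, the right side is at most $Y/2$ for every $L\geq1$. \qed

\section{Lower Bounds by Projection}
\label{section_lower}
The projection of a model onto a line is again a model with $k$-simplices and at most $m$ vertices. Both of our lower bounds come from the gaps between the projected vertices. The vertices may lie anywhere in $\R^n$ and may depend on the target.

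\subsection{Models on a line}
Put $\eps_J=\sqrt k\,e^{-J^2/(2k)}$ for integers $1\leq J<k$, and $\eps_k=0$.

\begin{lemma}\label{lem_line}
Let $k\geq1$ and $\nu\in\cC_k(V)$ with $V\subset\R$. Let $I$ be a bounded open interval disjoint from $V$. Then $\nu$ has a density on $I$. For $1\leq J\leq k$, this density is within $\eps_J\nu(I)$ in $L^1(I)$ of a polynomial of degree less than $J$.
\end{lemma}
\begin{proof}
We may take $I=(0,1)$. By linearity we may take $\nu$ to be a single simplex distribution with $\nu(I)>0$. Then $\nu$ is the image of the uniform measure on $\Delta^k$ under a non-constant affine map $\pi$. No vertex of $\Delta^k$ is mapped into $I$. Hence every vertex of the polytope $\{u\in\Delta^k:0\leq\pi(u)\leq1\}$ is mapped to $0$ or $1$. Triangulate this polytope without new vertices. We see that $\nu|_I$ is a non-negative combination, of total weight $\nu(I)$, of the beta densities
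\[
\rho_i(t)=k\binom{k-1}it^i(1-t)^{k-1-i},\qquad0\leq i<k .
\]
This settles the case $J=k$.

Consider the Bernstein--Durrmeyer operator $K\varphi=\frac1k\sum_i\langle\varphi,\rho_i\rangle\rho_i$ on $L^2(0,1)$. By~\cite{derriennic}, the shifted Legendre polynomial of degree $j$ is an eigenfunction. Its eigenvalue is $0$ for $j\geq k$, and for $j<k$ it is
\[
\prod_{i=1}^j\frac{k-i}{k+i}\leq e^{-j^2/k}.
\]
Let $\varphi$ be the component of $\rho_i$ orthogonal to the polynomials of degree less than $J$. Then
\[
\|\varphi\|_2^4=\langle\varphi,\rho_i\rangle^2\leq k\langle K\varphi,\varphi\rangle\leq ke^{-J^2/k}\|\varphi\|_2^2 .
\]
So $\|\varphi\|_1\leq\|\varphi\|_2\leq\eps_J$. Taking the non-negative combination over $i$ proves the lemma.
\end{proof}

From now on $m\geq m_P$ and $k\geq n$. Translate $P$ so that it contains $[-2r,2r]^n$ for some $r\in(0,1]$. For any $\nu\in\cM(m,k)$, the models $\nu$ and $f_0$ have at most $2m$ vertices between them. Given a projection onto a line, call an open interval \emph{free} if it contains none of their images. Among $4m$ disjoint open intervals, at least $2m$ are free.

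\subsection{An oscillating target}

\begin{lemma}\label{lem_TV}
For each $m$ and $k$ there is $f\in\cF$ with $\|f-\nu\|_1\geq c\Lambda(m,k)^{-s}$ for all $\nu\in\cM(m,k)$.
\end{lemma}
\begin{proof}
Let $1\leq J\leq k$ be an integer to be chosen, and put $h=r/(4m)$ and $\Omega=4\pi J/h$. Fix an even, non-negative $\chi_1\in C_c^\infty(-2r,2r)$ equal to $1$ on $[-r,r]$. Let
\[
\psi(x)=\sin(\Omega x_1)\prod_{i=1}^n\chi_1(x_i).
\]
Then $\int\psi=0$ and $\|\psi\|_{H^s}\leq C\Omega^s$. So $f=f_0+c_1\Omega^{-s}\psi$ lies in $\cF$ for a small constant $c_1$.

Project onto the first coordinate and divide $(0,r)$ into $4m$ intervals of length $h$. On $(0,r)$ the marginal of $f-f_0$ is $c_2\Omega^{-s}\sin(\Omega t)$. Each interval $I$ consists of $2J$ periods of the sine. A polynomial $p$ of degree less than $J$ has no change of sign on at least $J$ of these periods. On half of each such period, $p(t)\sin(\Omega t)\leq0$. Hence
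\[
\int_I|\sin(\Omega t)-p(t)|\,dt\geq\frac{2J}\Omega=\frac h{2\pi}.
\]
Apply Lemma~\ref{lem_line} to the marginals of $\nu$ and $f_0$ on $2m$ free intervals, and sum. We obtain
\[
\|f-\nu\|_1\geq c_3\Omega^{-s}-2\eps_J,
\]
where $c_3$ does not depend on $J$.

Choose $J=\min\{k,\lceil C_2\sqrt{k\log(mk)}\rceil\}$. Then $\eps_J\leq\sqrt k\,(mk)^{-C_2^2/2}$. Since $\Omega\leq16\pi mk/r$ and $mk\geq2$, a large constant $C_2$ makes $4\eps_J\leq c_3\Omega^{-s}$ for all $m$ and $k$. Finally $\Omega=16\pi mJ/r\leq C\Lambda(m,k)$.
\end{proof}

\subsection{The limit for simplices of fixed dimension}

\begin{lemma}\label{lem_saturation}
There is $f\in\cF$ with the following property. For each $k\geq n$ there is $c_k>0$ such that $\|f-\nu\|_2\geq c_km^{-(k-\gamma)}$ for all $m\geq m_P$ and all $\nu\in\cM(m,k)$.
\end{lemma}
\begin{proof}
In this proof the constants may depend on $k$. Let $f=f_0+\psi$, where $\psi\neq0$ is a small smooth radial function with integral zero, supported in $|x|<r$. The marginal $\Psi$ of $\psi$ is the same along every unit vector $\theta$. It is smooth and compactly supported, and it is not zero because $\widehat\psi$ is not zero. So there is a bounded interval $I_0$ on which $\Psi^{(k)}$ has constant sign and modulus at least $c$.

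We may assume that $\nu$ has an $L^2$ density. Let $g=f-\nu$, fix a unit vector $\theta$, and let $g_\theta$ be the marginal of $g$ along $\theta$. Divide $I_0$ into $4m$ equal intervals. Fix a non-negative, non-zero $v_0\in C_c^\infty(0,1)$. Let $v$ be the sum of the copies of $v_0$ obtained by mapping $(0,1)$ affinely onto each free interval. Then
\[
\int v\geq c,\qquad\|v\|_2\leq C,\qquad\|v^{(k)}\|_2\leq Cm^k .
\]
By H\"older's inequality, $\||\zeta|^{k-\gamma}\widehat v\|_2\leq Cm^{k-\gamma}$.

By Lemma~\ref{lem_line}, $g_\theta-\Psi$ is a polynomial of degree less than $k$ on each free interval. Integration by parts gives
\[
\Bigl|\int g_\theta v^{(k)}\Bigr|=\Bigl|\int\Psi^{(k)}v\Bigr|\geq c .
\]
The Fourier transform of $g_\theta$ is a constant times $\widehat g(\zeta\theta)$. So Parseval's identity and Cauchy--Schwarz give
\[
c\leq Cm^{k-\gamma}\Bigl(\int_\R|\zeta|^{n-1}|\widehat g(\zeta\theta)|^2\,d\zeta\Bigr)^{1/2}.
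\]
The constants do not depend on $\theta$. Squaring and integrating over the unit sphere yields $\|g\|_2^2\geq cm^{-2(k-\gamma)}$.
\end{proof}

\end{document}
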